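\documentclass[final,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumitem}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{frontmatter}

\title{A Short Proof for Disjunctive Convex Hulls\\ of Generalized Cross Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the convex hull $\D\subset\R^{d+n}$ that models a choice among $n+1$
generalized cross polytopes in $\R^d$ by means of $n$ binary variables. Qu and Lee
recently determined all of its facets, in terms of connected equality graphs and
feasible spanning trees. We give a short, self-contained proof of their theorem, for all
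$n$ and $d$ and all positive data. It rests on one identity, which shows that a valid
inequality involving the continuous variables describes a face whose codimension is the
number of components of its equality graph. The facet criterion and the completeness of
the description follow together. In the same coordinates, we recover the sharp bound on
the number of facets without subdivisions or volumes, and we separate by a facet using
one linear program and no post-processing.
\end{abstract}

\begin{keyword}
mixed-integer optimization \sep disjunction \sep generalized cross polytope \sep facet
\sep equality graph \sep spanning tree
\end{keyword}

\end{frontmatter}

\section{Introduction}

We revisit the polytope $\D$ that arises when a point of $\R^d$ must lie in one of $n+1$
generalized cross polytopes, and $n$ binary variables record the choice. Qu and Lee found
its facets for $n=1$ in \cite{QL1}, and then for every $n$ in \cite{QL2}. Our goal is a
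simpler proof of the general result, which is Theorem \ref{thm:main} below.

The proof in \cite{QL2} counts affinely independent vertices of a face. We count the
equations of the face instead. Once the implicit indicator $z_0$ is treated as a
coordinate, each vertex of $\D$ has only two nonzero coordinates. It therefore fixes the
ratio of two coefficients in any equation that it satisfies, and one degree of freedom
remains for each connected component of a graph.

\medskip
\noindent {\bf Definitions and notation.}
We follow the notation of \cite{QL2} where possible. Fix $n,d\geq1$, and put
$[d]:=\{1,\ldots,d\}$, $N:=\{1,\ldots,n\}$ and $N_0:=N\cup\{0\}$. For each $k\in N_0$\,, a
vector $\bm{a}^k\in\R^d_{++}$ defines the \emph{generalized cross polytope}
$\Po_k:=\{x\in\R^d:\sum_{i\in[d]}\bm{a}^k_i|x_i|\leq1\}$. We write
$\mathbf{e}_1,\mathbf{e}_2,\ldots$ for unit vectors, and we put $\mathbf{e}_0:=0$. Then
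$\D$ is the convex hull of the sets $\bar{\Po}_k:=\Po_k\times\{\mathbf{e}_k\}$, for
$k\in N_0$\,, in the space of pairs $(x,z)\in\R^d\times\R^n$. Equivalently, $\D$ is the
convex hull of the \emph{generators}
\[
\xi^{k,i,\sigma}:=\bigl(\sigma\mathbf{e}_i/\bm{a}^k_i\,,\ \mathbf{e}_k\bigr),
\qquad k\in N_0\,,\ i\in[d],\ \sigma\in\{\pm1\}.
\]
We abbreviate $z_0:=1-\sum_{k\in N}z_k$\,. An inequality, or a facet that it describes, is
\emph{vertical} if some $x_i$ has a nonzero coefficient.

All of our graphs have node set $V:=N_0\sqcup[d]$ and arcs in $N_0\times[d]$, and an
isolated node counts as a component. A spanning tree is identified with its arc set. The
letters $k,l$ always denote nodes of $N_0$\,, and $i$ denotes a node of $[d]$. Thus $y_k$
and $y_i$ are always different coordinates of a vector $y\in\R^V$.

The proof of Theorem \ref{thm:main} uses only three textbook facts (see \cite{Ziegler}).
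A face of $\D$ is the convex hull of the generators on it. The affine functions that
vanish on a polytope $\Phi\subset\R^r$ form a vector space of dimension $r-\dim\Phi$,
where $\dim\emptyset=-1$. Finally, a full-dimensional polytope is the solution set of its
facet-describing inequalities, and each facet determines its inequality up to a positive
factor.

\medskip
\noindent {\bf Organization and contributions.}
In \S\ref{sec:prior}, we state the theorem of Qu and Lee and discuss the closest earlier
work. In \S\ref{sec:proof}, we compute the dimension of the face described by an arbitrary
valid vertical inequality (Lemma \ref{lem:dim}), and we deduce the theorem. That section
contains the entire proof. The last two sections are supplements: in \S\ref{sec:count}, we
reprove the sharp facet bound of \cite{QL2} (Theorem \ref{thm:count}), and in
\S\ref{sec:sep}, we shorten its separation algorithm (Theorem \ref{thm:sep}). We do not
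revisit the results of \cite{QL2} on pairwise inequalities or on regular subdivisions.

\section{Normalized support inequalities}\label{sec:prior}

We recall the objects introduced in \cite{QL2}. For $\alpha\in\R^d_{++}$ and $k\in N_0$\,,
put $M_k(\alpha):=\max_{i\in[d]}\alpha_i/\bm{a}^k_i$\,. We call $\alpha$ \emph{normalized}
if $\alpha\in\R^d_{++}$ and $M_0(\alpha)=1$. A normalized $\alpha$ and a sign vector
$s\in\{\pm1\}^d$ give the \emph{normalized support inequality}
\begin{equation}\tag{$F(\alpha,s)$}
\sum_{i\in[d]}s_i\alpha_ix_i+\sum_{k\in N}(1-M_k(\alpha))z_k\leq1.
\end{equation}
Its \emph{equality graph} $G(\alpha)$ has the arc set
$E(\alpha):=\{(k,i):\alpha_i=\bm{a}^k_iM_k(\alpha)\}$.

For a spanning tree $T$ on $V$, put
\[
M^T_k:=\prod_{q=1}^r\frac{\bm{a}^{k_{q-1}}_{i_q}}{\bm{a}^{k_q}_{i_q}}\,,
\qquad
\alpha^T_i:=\min_{l\in N_0}\bm{a}^l_iM^T_l\,,
\]
where $0=k_0\,,i_1\,,k_1\,,\ldots,i_r\,,k_r=k$ is the path in $T$ from $0$ to $k$; in
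particular, $M^T_0=1$. The tree is \emph{feasible} if $\bm{a}^k_iM^T_k=\alpha^T_i$ for all
$(k,i)\in T$.

The following statement collects Theorems 6 and 12, Propositions 7 and 9, and
Corollary 11 of \cite{QL2}, along with the facts that \cite{QL2} imports from \cite{QL0}.

\begin{theorem}[\cite{QL2}]\label{thm:main}
For all $n,d\geq1$ and $\bm{a}^0,\ldots,\bm{a}^n\in\R^d_{++}$\,, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\D$ is full dimensional, and its non-vertical facets are described exactly by
$z_k\geq0$, for $k\in N_0$\,.
\item Up to positive factors, the inequalities describing vertical facets of $\D$ are
exactly the $F(\alpha,s)$ for which $G(\alpha)$ is connected.
\item If $T$ is a feasible spanning tree, then $\alpha^T$ is normalized,
$M(\alpha^T)=M^T$, and $T\subset E(\alpha^T)$. Conversely, if $\alpha$ is normalized, then
every spanning tree $T\subset E(\alpha)$ is feasible and has $\alpha^T=\alpha$.
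\end{enumerate}
Consequently, $\D$ is the solution set of the inequalities $z_k\geq0$, for $k\in N_0$\,,
and $F(\alpha^T,s)$, for $T$ feasible and $s\in\{\pm1\}^d$, and each of these describes a
facet.
\end{theorem}

The argument of \cite{QL2} first shows that a set of tight vertices of $F(\alpha,s)$ is
affinely independent exactly when its arcs form a forest. This is done by turning affine
dependencies into balanced arc weights, stripping leaves in one direction, and alternating
signs around a cycle in the other. Counting arcs gives the connectivity criterion. A
second argument then shows that every vertical facet has the form $F(\alpha,s)$: the facet
must meet each $\bar{\Po}_k$\,, and it cannot have a zero $x$-coefficient. Lemma
\ref{lem:dim} below replaces both arguments. It needs no forests or cycles, and a missed
polytope or a zero coefficient is simply an isolated node. A later paper
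\cite[Proposition 3.1]{QL3} identifies the vertical facets, for arbitrary full-dimensional
$\Po_k$\,, with the facet normals of the Minkowski sum of the $\Po_k$\,. We do not need that
reduction.

The tools that we use have precedents. Describing a disjunctive hull through its cone of
valid inequalities goes back to Balas \cite{Balas}, and finding all equations of a face is
the standard indirect method for facet proofs \cite[Chapter I.4]{NW}. Develin and
Sturmfels \cite{DS} express the dimension of a cell of a tropical polytope by a count of
components, which is an additive analogue of Lemma \ref{lem:dim}. Equality graphs also
occur in Shiozawa's work on the facets of Ricardian production sets \cite{Shiozawa} (see
also \cite{Joswig}); those sets are the nonnegative parts of the slices of $\D$ with $z$
fixed. Closest to our setting, L\"ohne and Rudloff \cite[Theorem 6]{LR} generate the
extreme rays of certain cones $\{y:y_q\leq\pi_{pq}y_p\mbox{ for all }p,q\}$ from feasible
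trees, using equations like \eqref{eq:tree} below. Their proof also excludes cycles and
strips leaves. None of these results is assumed in what follows.

\section{Equality graphs, face dimensions, and a complete description of
\texorpdfstring{$\D$}{D}}\label{sec:proof}

We first write down all valid inequalities for $\D$ and attach a graph to each. We then
recognize the normalized support inequalities among them (Lemma \ref{lem:form}), compute
the dimensions of faces (Lemma \ref{lem:dim}), and prove Theorem \ref{thm:main}.

\medskip
\noindent {\bf Valid inequalities.}
Because $\sum_{k\in N_0}z_k=1$, every affine function on $\R^{d+n}$ is
\[
\ell_y(x,z):=\sum_{k\in N_0}y_kz_k-\sum_{i\in[d]}y_ix_i
\]
for a unique $y\in\R^V$. Its value at a generator is
\begin{equation}\label{eq:value}
\ell_y(\xi^{k,i,\sigma})=y_k-\sigma y_i/\bm{a}^k_i\,.
\end{equation}
So $\ell_y\geq0$ holds on $\D$ if and only if
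\begin{equation}\label{eq:valid}
|y_i|\leq\bm{a}^k_iy_k\,,\quad\mbox{for all }(k,i)\in N_0\times[d].
\end{equation}
We call such a vector $y$ \emph{valid}. We write $\Phi_y$ for the face
$\D\cap\{\ell_y=0\}$, and $G_y$ for the graph whose arcs are the pairs $(k,i)$ with
equality in \eqref{eq:valid}. Note that if $y$ is valid and \emph{vertical}, meaning that
some $y_i\neq0$, then \eqref{eq:valid} makes every $y_k$ positive.

The inequality $F(\alpha,s)$ is $\ell_y\geq0$ for the vector $y=y(\alpha,s)$ given by
$y_k:=M_k(\alpha)$ and $y_i:=s_i\alpha_i$\,. This vector is valid and vertical, and its
graph is $G(\alpha)$.

\begin{lemma}\label{lem:form}
If $y$ is valid, $y_0=1$, and $G_y$ is connected, then $y=y(\alpha,s)$ for a normalized
$\alpha$ and a sign vector $s$.
\end{lemma}

\begin{proof}
Every node lies on an arc. An arc at $0$ shows that $y$ is vertical, so all $y_k>0$. An
arc at $i$ then shows that $\alpha_i:=|y_i|>0$. An arc at $k$, together with
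\eqref{eq:valid}, shows that $y_k=M_k(\alpha)$. Take $s_i$ to be the sign of $y_i$\,.
\end{proof}

\begin{lemma}\label{lem:dim}
If $y$ is valid and vertical, and $G_y$ has $\kappa$ components, then
$\dim\Phi_y=n+d-\kappa$.
\end{lemma}

\begin{proof}
All $y_k$ are positive, so $y$ is nonzero at both ends of every arc. By \eqref{eq:value},
the generators on $\Phi_y$ are one $\xi^{k,i,\sigma}$ for each arc $(k,i)$ of $G_y$\,,
namely the one with $\sigma/\bm{a}^k_i=y_k/y_i$\,. At this generator, for any $u\in\R^V$,
\[
\ell_u(\xi^{k,i,\sigma})=y_k\left(\frac{u_k}{y_k}-\frac{u_i}{y_i}\right).
\]
Hence $\ell_u$ vanishes on $\Phi_y$ if and only if the ratio $u_v/y_v$ is constant on each
component that has an arc, with no condition on $u$ at isolated nodes. This leaves one
free parameter per component, so $n+d-\dim\Phi_y=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a)}. By \eqref{eq:value}, $\ell_u$ vanishes on $\bar{\Po}_l$ if and only if $u_l=0$
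and $u_i=0$ for all $i\in[d]$. So only the zero function vanishes on $\D$, and only the
multiples of $z_k$ vanish on all $\bar{\Po}_l$ with $l\neq k$. Thus $\D$ is full
dimensional, and $z_k\geq0$ describes a facet. By \eqref{eq:valid}, every valid
non-vertical inequality is a nonnegative combination of these, so there are no other
non-vertical facets.

\emph{(b)}. A valid vertical $y$ can be scaled to have $y_0=1$. By Lemma \ref{lem:dim}, it
describes a facet if and only if $G_y$ is connected. By Lemma \ref{lem:form}, these
vectors are exactly the $y(\alpha,s)$ with $G(\alpha)$ connected.

\emph{(c)}. For a spanning tree $T$, consider the equations
\begin{equation}\label{eq:tree}
y_0=1,\qquad y_i=\bm{a}^k_iy_k\quad\mbox{for all }(k,i)\in T.
\end{equation}
Solving outward from the node $0$ gives a unique solution $y^T$. It is positive, and
$y^T_k=M^T_k$\,. By definition, then, $T$ is feasible if and only if $y^T_i$ equals
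$\alpha^T_i=\min_l\bm{a}^l_iy^T_l$ for every $i$. Because $y^T_i$ is one of the terms in
this minimum, $T$ is feasible if and only if $y^T$ is valid.

If $T$ is feasible, then $G_{y^T}$ contains $T$, so Lemma \ref{lem:form} gives
$y^T=y(\alpha^T,\mathbf{1})$, where $\mathbf{1}:=(1,\ldots,1)$. This is the first claim.
Conversely, if $T\subset E(\alpha)$, then the valid vector $y(\alpha,\mathbf{1})$ solves
\eqref{eq:tree}, so it equals $y^T$. Hence $T$ is feasible, and $\alpha^T=\alpha$.

The last assertion follows from (a)--(c), because a graph is connected exactly when it
contains a spanning tree.
\end{proof}

\begin{example}\label{ex:small}
Take the data of \cite[Example 8]{QL2}: $n=d=2$ and $\bm{a}^k=(1,k+1)$. In $G(\alpha)$, the
node $k$ is adjacent to both nodes of $[2]$ if $\alpha_2=(k+1)\alpha_1$\,, and to exactly
one of them otherwise. So $G(\alpha)$ is connected if $\alpha_2/\alpha_1\in\{1,2,3\}$. In
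all other cases, it has two components, and $F(\alpha,s)$ describes a two-dimensional face
of $\D\subset\R^4$. Therefore, $\D$ is given by $z_0\,,z_1\,,z_2\geq0$ and
\begin{align*}
|x_1|+|x_2|&\leq z_0+z_1+z_2\,,\\
\tfrac12|x_1|+|x_2|&\leq z_0+\tfrac12z_1+\tfrac12z_2\,,\\
\tfrac13|x_1|+|x_2|&\leq z_0+\tfrac12z_1+\tfrac13z_2\,.
\end{align*}
Each line accounts for four facets. \hfill$\clubsuit$
\end{example}

\section{Signatures and the number of facets}\label{sec:count}

In \cite[Theorem 25]{QL2}, the facets of $\D$ are counted through a regular subdivision of
a product of simplices, using unimodularity and the volume of that product. Here we count
degree vectors of trees. For positive $y$, taking logarithms in \eqref{eq:valid} gives the
constraints of a dual transportation problem, and the method is the one developed for such
problems by Balinski \cite{Balinski} and by Balinski and Russakoff \cite{BR}; see also
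\cite[Section 12]{Postnikov} and \cite[Lemmas 9 and 10, Theorem 11]{LR}. We claim no
novelty for it, but we include full proofs.

\medskip
\noindent {\bf Signatures.}
A \emph{signature} is a vector of positive integers, indexed by $N_0$\,, with sum $n+d$.
There are $\binom{n+d-1}{n}$ signatures. A spanning tree $T$ has $n+d$ arcs, so
$(\deg_T(k))_{k\in N_0}$ is a signature, which we call the signature of $T$. The three
lines of Example \ref{ex:small} come from trees with signatures $(2,1,1)$, $(1,2,1)$ and
$(1,1,2)$.

\begin{lemma}\label{lem:signature}
Feasible spanning trees $T$ and $T'$ with $\alpha^T\neq\alpha^{T'}$ have different
signatures.
\end{lemma}

\begin{proof}
Put $\rho_v:=y^{T'}_v/y^T_v$ for $v\in V$, and let $S$ be the set of nodes at which $\rho$
is largest. Because $\rho_0=1$ and $y^T\neq y^{T'}$, we have $S\neq V$. By
\eqref{eq:valid} and \eqref{eq:tree}, $\rho_i\leq\rho_k$ for $(k,i)\in T$, and
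$\rho_i\geq\rho_k$ for $(k,i)\in T'$.

Thus every arc of $T$ that meets $S$ has its $N_0$-end in $S$. There are at least $|S|$
such arcs: root $T$ outside $S$, and take the arc from each node of $S$ to its parent. On
the other hand, every arc of $T'$ with its $N_0$-end in $S$ lies within $S$, and a tree
has fewer than $|S|$ arcs within $S$. Therefore,
\[
\sum_{k\in S\cap N_0}\deg_{T'}(k)\ <\ |S|\ \leq\sum_{k\in S\cap N_0}\deg_T(k).\qedhere
\]
\end{proof}

\begin{theorem}[\cite{QL2}]\label{thm:count}
The polytope $\D$ has at most $n+1+2^d\binom{n+d-1}{n}$ facets. Equality holds if and only
if every connected equality graph $G(\alpha)$ is a tree, and this is the case for a dense
open set of data $\bm{a}$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, there are $n+1+2^dm$ facets, where $m$ is the number of
normalized $\alpha$ with $G(\alpha)$ connected. Assign to each such $\alpha$ the set of
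signatures of the spanning trees of $G(\alpha)$. These sets are nonempty, and they are
disjoint by Theorem \ref{thm:main}(c) and Lemma \ref{lem:signature}. This gives the bound.

\emph{Strictness.} Suppose that $G(\alpha)$ has a spanning tree $T$ and a further arc
$(k,i)$. The cycle in $T\cup\{(k,i)\}$ contains an arc $(l,i)$ with $l\neq k$. Exchanging
$(l,i)$ for $(k,i)$ gives $\alpha$ a second signature, so the bound is strict.

\emph{Equality.} Suppose that every connected $G(\alpha)$ is a tree. We show that every
signature $\delta$ occurs. Give each $k$ the supply $b_k:=\delta_k-\frac{n}{n+1}>0$, and
give each $i$ the demand $1$; both total $d$. Take a minimum-cost transportation plan for
the arc costs $\log\bm{a}^k_i$\,, and let $H$ be the set of arcs with positive flow. By
linear-programming duality, there is $p\in\R^V$ with $p_i-p_k\leq\log\bm{a}^k_i$ for all
$(k,i)$, and with equality on $H$. We may shift $p$ so that $p_0=0$. Then $y_v:=e^{p_v}$
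defines a valid $y$ whose graph contains $H$.

The net flow into a node set $B$ is
\begin{equation}\label{eq:flow}
|B\cap[d]|-\sum_{l\in B\cap N_0}b_l\ \equiv\ -\frac{|B\cap N_0|}{n+1}\pmod 1.
\end{equation}
For a component $B$ of $(V,H)$, this flow is zero. So $B$ meets $N_0$\,, and then
\eqref{eq:flow} forces $B\supset N_0$\,. Thus $(V,H)$ is connected. By Lemma
\ref{lem:form} and our hypothesis, it is a tree $G(\alpha)$.

Deleting a node $k$ splits this tree into $\deg_H(k)$ branches. Each branch $B$ receives
its flow along a single arc $(k,i)$. That flow lies in $(0,1]$, so by \eqref{eq:flow} it
equals $1-|B\cap N_0|/(n+1)$. Summing over the branches gives
$b_k=\deg_H(k)-\frac{n}{n+1}$. Hence $H$ has signature $\delta$.

\emph{Generic data.} If $G(\alpha)$ contains a cycle
$k_1\,,i_1\,,\ldots,k_r\,,i_r\,,k_{r+1}=k_1$\,, then multiplying the equations of its arcs
gives $\prod_{q=1}^r\bm{a}^{k_q}_{i_q}/\bm{a}^{k_{q+1}}_{i_q}=1$. This confines
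$\log\bm{a}$ to a finite union of hyperplanes, whose complement is dense and open.
\end{proof}

\section{Separation}\label{sec:sep}

The algorithm of \cite[Theorem 31]{QL2} solves a linear program in the absolute values of
the coefficients. It then saturates the solution and repeatedly rescales it until its
graph is connected. If we keep the signs, as in \eqref{eq:valid}, then we have a
cut-generating linear program in the manner of \cite{Balas}, and both of the later phases
can be dropped. We use the standard fact that an optimal vertex of a rational linear
program, when one exists, can be found in polynomial time \cite{Schrijver}.

\medskip
\noindent {\bf Algorithm.}
The input is a point $(\bar x,\bar z)\in\R^{d+n}$.
\begin{enumerate}[label=\arabic*.]
\item If $\bar z_k<0$ for some $k\in N_0$\,, return $z_k\geq0$.
\item Find a vertex $y$ of $\mathcal{Y}:=\{y\in\R^V:y\mbox{ is valid},\ y_0=1\}$ that
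minimizes $\ell_y(\bar x,\bar z)$. If the minimum is negative, return $\ell_y\geq0$.
Otherwise, report that $(\bar x,\bar z)\in\D$.
\end{enumerate}

\begin{theorem}\label{thm:sep}
For rational input, the algorithm runs in polynomial time. It either reports correctly
that $(\bar x,\bar z)\in\D$, or it returns a violated facet-describing inequality. An
inequality returned in Step 2 is a most violated normalized support inequality.
\end{theorem}

\begin{proof}
Step 1 is correct by Theorem \ref{thm:main}(a). The polyhedron $\mathcal{Y}$ is defined by
$y_0=1$ and the $2(n+1)d$ linear constraints $\ell_y(\xi^{k,i,\sigma})\geq0$, and it
contains every $y(\alpha,s)$. Its points satisfy $|y_i|\leq\bm{a}^0_i$ and $y_k\geq0$. So
it contains no line, and in Step 2 the objective is bounded below. Hence an optimal vertex
$y$ exists. If the minimum is nonnegative, then $(\bar x,\bar z)\in\D$ by Theorem
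\ref{thm:main}.

Suppose that the minimum is negative. A vertex is determined by its tight constraints, so
$y$ is the only $u$ with $u_0=1$ for which $\ell_u$ vanishes on $\Phi_y$\,. The affine
functions vanishing on $\Phi_y$ therefore form a line, and $\Phi_y$ is a facet. It is
vertical because the point passed Step 1, so $y=y(\alpha,s)$ by Theorem
\ref{thm:main}(b). By optimality, no normalized support inequality has a violation larger
than $-\ell_y(\bar x,\bar z)$.
\end{proof}

\medskip
\noindent {\bf Declaration on the use of generative AI.}
This note was written by Claude, an AI model.

\end{document}
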